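# The Expected Posterior Is a Near-Optimal Design Law for Every Gaussian-Process Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a likelihood is expensive, the accuracy of a surrogate posterior depends on where the few available evaluations are made. Li (2026) guides this choice by the expected posterior (EP), the average of the posterior laws induced by Gaussian-process (GP) paths. We ask how much is lost by sampling the design from the EP, compared with the Bayes-optimal adaptive design for the same prior. Consider the rule that draws a point from the EP and evaluates it with probability $\min\{1,\sigma\}$, where $\sigma$ is the current GP standard deviation. For every GP prior with continuous paths, if some procedure attains expected total-variation error $\varepsilon$ with $T$ adaptive linear measurements, then this rule attains error $O(\varepsilon)$ with $O(L^{14}T)$ exact function values, and $O(L^8)$ batches suffice. Here $L$ is logarithmic in $1/\varepsilon$, the prior amplitude and a covering number. Noise of variance $\varsigma^2$ multiplies the budget by $1+\varsigma^2/\varepsilon^2$. Greedy EP-weighted variance reduction admits no such guarantee. For Matérn priors, we obtain the usual polynomial rates with only polylogarithmic dependence on the amplitude.

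## 1 Introduction

Posterior computation often has to proceed from a small number of likelihood evaluations. A common remedy is to place a GP prior on the log-unnormalised posterior $f$ and choose the evaluations sequentially. The surrogate matters most where the posterior has mass, but that region is itself unknown (Helin et al., 2024).

The EP (Reiser et al., 2025; Roberts et al., 2026) is the conditional mean of the unknown posterior given the evaluations. Li (2026) introduced it as a sequential design law in the SALE algorithm, which combines Bayesian optimisation (BO) for localisation with EP-weighted uncertainty reduction (UR) for calibration. That work proves total-variation (TV) rates for Matérn and squared-exponential kernels. A regular grid attains the same polynomial rates, so they do not measure how good the EP is as a design law.

We therefore compare it with the best possible design for the given prior. There are reasons to expect a large gap. The EP can be diffuse while the true posterior is sharply concentrated. An optimal design can plan many steps ahead and evaluate informative points of negligible posterior mass. We strengthen the competitor further by allowing it exact derivatives, integrals and all other linear measurements.

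We show that the gap in budget is nevertheless polylogarithmic. No separate localisation phase is needed, and no stationarity, differentiability or spectral decay is assumed.

### 1.1 Contributions

1. We characterise the Bayes TV risk, up to universal constants, as a truncated standard deviation averaged over the EP (Proposition 3).
2. We bound what any adaptive procedure can achieve using the spectrum of one operator formed from the *current* EP (Theorem 4).
3. We prove that thinned EP sampling competes with every adaptive procedure under every prior, and that polylogarithmically many refreshes of the EP suffice (Theorem 5). This is the main result.
4. We derive Matérn rates whose dependence on the amplitude is polylogarithmic (Corollary 7). We also show that the ideal UR rule of Li (2026) can need $n$ evaluations where EP sampling needs $\operatorname{polylog}(n)$ (Proposition 8).

Section 2 fixes the setting and Section 3 discusses earlier work. Section 4 states the main results, Section 5 applies them, and Section 6 concludes. Proofs are in Appendix A.

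## 2 Problem Setup and Theoretical Framework

Let $\Omega$ be a compact metric space with a finite nonzero Borel measure $\lambda$. For continuous $g$, write
$$Z(g)=\int_\Omega e^{g}\,d\lambda,\qquad \pi_g(d\theta)=\frac{e^{g(\theta)}}{Z(g)}\lambda(d\theta).$$
The target is $\pi_f$. Unless stated otherwise, $c$ and $C$ denote positive universal constants that may change between occurrences.

### 2.1 Standing GP Assumptions

**Assumption 1.** *The function $f$ is drawn from a known prior $\mathcal{GP}(\mu_0,\kappa)$ with continuous paths, and $\kappa(\theta,\theta)\le B^2$. The space $\Omega$ is partitioned into at most $N$ Borel cells, with $\operatorname{Var}\{f(\theta)-f(\theta')\}\le1$ whenever $\theta,\theta'$ share a cell.*

Finite $B$ and $N$ always exist by compactness. For an accuracy $\varepsilon\in(0,1)$, set
$$L=\log\{(N+2)(B+2)/\varepsilon\}>1.$$
If $\Omega\subset\mathbb R^d$ and the canonical metric is at most $C_0\|\theta-\theta'\|$, as in Li (2026), one may take $N=\lceil C_0\sqrt d\,\operatorname{diam}\Omega\rceil^d$.

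### 2.2 GP Surrogate and Sequential Design

Write $f(\theta)=\mu_0(\theta)+\xi(\phi_\theta)$, where $\xi$ is an isonormal process on a separable Hilbert space $\mathbb H$. A *linear measurement* returns $\xi(v)$ for a chosen $v\in\mathbb H$. An *evaluation* at $\theta$ returns $f(\theta)$ plus independent $\mathcal N(0,\varsigma^2)$ noise, where $\varsigma\ge0$.

All designs are non-anticipating: each choice is a measurable function of earlier responses and independent randomness. Given the history $\mathcal H_t$, the function $f$ is again a GP and satisfies Assumption 1 with the same $B$ and the same cells. Denote its mean, covariance and standard deviation by $\mu_t,\kappa_t,\sigma_t$. Let $d_t(\theta,\theta')$ be the conditional standard deviation of $f(\theta)-f(\theta')$, and let $\mathbb E_t=\mathbb E(\cdot\mid\mathcal H_t)$. Further observations can only decrease $\sigma_t$.

**Definition 2.** *The EP is $\bar\pi_t=\mathbb E_t\pi_f$. The optimal risk is*
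$$\mathcal R(T)=\inf\ \mathbb E\,\mathrm{TV}(\hat\pi,\pi_f),$$
*where the infimum is over all procedures that make $T$ adaptive linear measurements and return a probability law $\hat\pi$.*

In particular, no method using $T$ evaluations, exact or noisy, has risk below $\mathcal R(T)$.

## 3 Related Work

### 3.1 Posterior-Focused Design

Bect et al. (2019) and Lartaud et al. (2026) prove consistency results for stepwise uncertainty reduction. Oliveira et al. (2021) and Kim and Sanz-Alonso (2025) give rates under reproducing-kernel assumptions. Li (2026, Theorems 14 and 17) bounds the expected TV error of the EP, with constants controlled through exponential moments of $\sup|f|$. Qing et al. (2026) bound a Gibbs-weighted prediction error, with prefactors exponential in the inverse temperature. None of these bounds is relative to the optimal design for the given prior.

In the worst case over a $C^m$ ball of radius $\beta$, the optimal TV error from $n$ deterministically chosen evaluations has order $\min\{1,\beta n^{-m/d}\}$, with or without adaptivity (Holzmüller and Bach, 2025).

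### 3.2 Comparison with Optimal Designs

Greedy policies can be compared with optimal ones under adaptive submodularity or a bound on its ratio (Golovin and Krause, 2011; Fujii and Sakaue, 2019). Järvenpää et al. (2021) use weak submodularity within a single batch of likelihood evaluations. We assume no such property.

For approximation in a *fixed* $L^2$ norm, function values are nearly as useful as general linear information (Krieg and Ullrich, 2021). Likewise, sampling in proportion to residual variance competes with the best low-rank approximation (Frieze et al., 2004; Deshpande et al., 2006). Randomly pivoted Cholesky is a sequential form of that method (Chen et al., 2025).

### 3.3 Position of This Work

Our sampling rule is a truncated relative of randomly pivoted Cholesky, and Lemma 12 adapts the estimator of Frieze et al. (2004). The new difficulty is that the relevant norm depends on $f$, so an adaptive competitor measures a subspace that depends on $f$.

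Theorem 4 removes this dependence. It exchanges the measured coordinates between two independent paths, an idea used for decision trees by O'Donnell et al. (2005). For GPs this exchange is Matheron's rule (Wilson et al., 2021). We combine it with a multiplicative variant of the anti-concentration argument for Gaussian maxima (Nazarov, 2003; Chernozhukov et al., 2015).

## 4 Methods and Theory

### 4.1 A Two-Sided Risk Formula

Set $w_t=\min\{1,\sigma_t\}$ and
$$U_t=\int w_t\,d\bar\pi_t,\qquad U_t^\circ=\iint\min\{1,d_t(\theta,\theta')\}\,\bar\pi_t(d\theta)\bar\pi_t(d\theta')\le2U_t.$$

**Proposition 3.** *Under Assumption 1, every $\mathcal H_t$-measurable law $\hat\pi$ satisfies*
$$\mathbb E_t\mathrm{TV}(\hat\pi,\pi_f)\ge c\,U_t^\circ.$$
*If $\hat\pi$ is the EP $\bar\pi_t$ or the plug-in law $\pi_{\mu_t}$, then also $\mathbb E_t\mathrm{TV}(\hat\pi,\pi_f)\le C\,U_t^\circ$.*

The proof is in Appendix A.2. Li (2026, Proposition 13) gives the upper bound $(V_t/2)^{1/2}$, where $V_t=\int\sigma_t^2\,d\bar\pi_t$. Truncation is needed for a converse, since a region of tiny mass and enormous variance can dominate $V_t$ while barely affecting TV.

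### 4.2 A Spectral Limit on Adaptive Measurement

Consider the integral operator of the correlation kernel $\kappa_t(\theta,\theta')/\{\sigma_t(\theta)\sigma_t(\theta')\}$ with respect to the measure $\mathbf 1\{\sigma_t>\varepsilon\}\,w_t\,d\bar\pi_t$. Its trace is at most $U_t$. Let $\Gamma_t(T)$ be the sum of its $T$ largest eigenvalues.

**Theorem 4.** *Under Assumption 1, continue from $\mathcal H_t$ with any $T$ adaptive linear measurements, and let $U'$ be the resulting value of $U$. Then*
$$U_t\le C\{\mathbb E_tU'+L^6\,\Gamma_t(T)+\varepsilon\}.$$

The proof is in Appendix A.3. Suppose that $U_t\gg\varepsilon$ and that some procedure can reduce $U_t$ by a large constant factor. Then $T$ *fixed* directions already carry a fraction $cL^{-6}$ of $U_t$, however much the EP may move during that procedure.

### 4.3 Near-Optimality of EP Sampling

**Algorithm 1 (EP sampling with batch size $b$).** For $t=0,\dots,R-1$:

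1. Set $q_t=\bar\pi_t$ (*plain rule*) or $q_t=w_t\bar\pi_t/U_t$ (*thinned rule*). If $U_t=0$, use $q_t=\bar\pi_t$.
2. Draw $b$ independent points from $q_t$ and evaluate $f$ at them.
3. Update the GP to obtain $\mathcal H_{t+1}$.

The plain rule with $b=1$ is the annealed objective of Li (2026) at temperature one. To sample from the thinned rule, draw $\theta\sim\bar\pi_t$ and accept it with probability $w_t(\theta)$. Rejected draws cost no likelihood evaluations.

**Theorem 5.** *Under Assumption 1, fix $T\ge1$ and $\varepsilon\in(0,1)$, and let*
$$\chi=\begin{cases}1+\varsigma^2/\varepsilon^2&\text{for the thinned rule},\\ 1/\varepsilon+\varsigma^2/\varepsilon^2&\text{for the plain rule}.\end{cases}$$
*If $R\ge C(L^8+L^{14}\chi T/b)$, then both $\hat\pi=\bar\pi_R$ and $\hat\pi=\pi_{\mu_R}$ satisfy*
$$\mathbb E\,\mathrm{TV}(\hat\pi,\pi_f)\le C\{\mathcal R(T)+\varepsilon\}.$$
*This remains true if other non-anticipating evaluations are inserted between rounds.*

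The proof is in Appendix A.4. Suppose that evaluations are exact and $\mathcal R(T)\le\varepsilon$. With $b=1$, the thinned rule reaches error $O(\varepsilon)$ after $O(L^{14}T)$ evaluations, without knowing $T$ or $\varepsilon$. With $b=\lceil L^6T\rceil$, the same order of budget is spent in $O(L^8)$ rounds. Thus, at comparable accuracy, planning ahead, general linear measurements and full sequential feedback together save at most a factor $O(L^{14})$.

**Remark 6.** Neither additional term in $\chi$ can be removed. Take $\Omega=\{0,1\}$ with counting measure and $f(0)=0$, so that $\mathcal R(1)=0$.

- If $f(1)\sim\mathcal N(-\log n,1)$, then $\bar\pi_0(\{1\})\asymp1/n$. With probability bounded below, $n$ plain draws miss the point $1$. By Proposition 3, the error is at least $c/n$.
- If $f(1)\sim\mathcal N(0,1)$, any $n$ noisy evaluations leave $d_n(0,1)\ge(1+n/\varsigma^2)^{-1/2}$. Jensen's inequality gives $\mathbb E[\bar\pi_n(\{0\})\bar\pi_n(\{1\})]\ge c$, so the error is at least of that order.

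## 5 Applications

### 5.1 Matérn Priors of Large Amplitude

A large amplitude makes the posterior sharply concentrated, as a large data set does. This is the regime in which localisation matters.

**Corollary 7.** *Let $\Omega=[0,1]^d$ with Lebesgue measure, and let $f=\mu_0+\beta\zeta$. Here $\mu_0$ is any continuous function, $\beta\ge1$, and $\zeta$ is a centred Matérn field of smoothness $\nu>0$. The thinned rule with $b=1$ has expected TV error at most $\varepsilon$ once the number of evaluations is at least*
$$C\,(1+\varsigma^2/\varepsilon^2)\,\varepsilon^{-d/\nu}\,\{\log(2\beta/\varepsilon)\}^{16+2d/\nu}.$$
*The constant depends only on $d$ and the kernel of $\zeta$.*

The proof is in Appendix A.5. Up to logarithms, the error after $n$ evaluations is at most $n^{-\nu/d}+(\varsigma^2/n)^{\nu/(2\nu+d)}$. These are the exponents in Li (2026, Theorem 14), now for all $\nu>0$, without the additive $\delta$, and with polylogarithmic dependence on $\beta$. The worst-case budget in Section 3.1 is polynomial in $\beta$.

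### 5.2 Greedy Variance Reduction

With exact evaluations, the ideal UR rule of Li (2026) maximises
$$\Delta_t(\theta)=\sigma_t(\theta)^{-2}\int\kappa_t(u,\theta)^2\,\bar\pi_t(du),$$
which is read as zero if $\sigma_t(\theta)=0$. Although it optimises each step, it does not satisfy Theorem 5.

**Proposition 8.** *For every sufficiently large $n$ there is a centred GP on $[0,1]$ with smooth paths, $B=n^2$ and $N\le n^3+1$, such that:*

1. *one exact evaluation suffices for expected TV error $2/n$;*
2. *after $n$ steps of the ideal UR rule, every estimator has expected TV error at least $c$.*

The proof is in Appendix A.6. On this prior, Theorem 5 shows that the thinned rule reaches error $O(1/n)$ in $O(\log^{14}n)$ evaluations. The proposition concerns the UR rule alone, not the full SALE workflow.

## 6 Conclusion

With exact evaluations, thinned EP sampling is optimal for every GP prior, up to a constant factor in error and a polylogarithmic factor in budget. Other design rules can be interleaved with it without losing this guarantee.

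The result counts likelihood evaluations and assumes a correctly specified prior and exact EP draws. We have not optimised the powers of $L$, and the term $\log N$ makes the overhead polynomial in the dimension. With noise, the benchmark remains the noiseless optimum, so we do not claim near-optimality among noisy designs for each prior.

## Appendix A. Proofs

### A.1 Notation and Useful Results

When working conditionally on $\mathcal H_t$, we drop the index $t$. Let $g=\mu+G$ and $g'=\mu+G'$ be independent paths of the current GP, with $G(\theta)=\xi(\phi_\theta)$. Conditioning replaces each $v\in\mathbb H$ by $\Sigma^{1/2}v$ and adds a known mean, where $\Sigma$ is the conditional covariance of the original isonormal process. Linear measurements therefore remain linear measurements.

For a Borel set $A$ with $\lambda(A)>0$, let $Z_A(g)=\int_Ae^g\,d\lambda$, $\nu_A=\pi_\mu(\cdot\mid A)$ and $G_A=\int G\,d\nu_A$. Jensen's inequality gives
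$$Z_A(g)\ge Z_A(\mu)e^{G_A},\qquad\text{hence}\qquad \pi_g(d\theta)\le e^{G(\theta)-G_A}\nu_A(d\theta)\ \text{ on }A.\tag{1}$$

We compare unnormalised densities through
$$\Lambda(g,h)=\frac{\int(e^g-e^h)_+\,d\lambda}{Z(g)}=1-\frac{\int\min(e^g,e^h)\,d\lambda}{Z(g)}.$$
The second expression shows that
$$\Lambda(g,h)\ge1-\frac{Z(h)}{Z(g)},\qquad \Lambda(g,h)\ge\Lambda(h,g)\ \text{ if }Z(g)\ge Z(h).\tag{2}$$
If $x=\int(e^g-e^h)_+\,d\lambda$, then $Z(g)\le Z(h)+x$. Consequently,
$$\min\{1,x/Z(h)\}\le2\Lambda(g,h).\tag{3}$$

Finally, a Gaussian variable $X$ with any mean and standard deviation $s>0$ has $\mathbb P(|X|\le s/2)\le0.4$. This gives the first of the elementary bounds
$$\mathbb E\min\{1,|X|\}\ge c\min\{1,s\},\qquad\min\{1,|y|\}\le2\min\{1,|e^y-1|\}\quad(y\in\mathbb R).\tag{4}$$

### A.2 Proof of Proposition 3

**Lemma 9.** *We have $cU\le\mathbb E\Lambda(g,g')\le CU$ and $\mathbb E\,\mathrm{TV}(\pi_g,\pi_\mu)\le CU$.*

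*Proof.* Condition on $g$, apply (4) to $g'(\theta)-g(\theta)$, and then use (3):
$$cU\le\mathbb E\int\min\{1,|e^{g'-g}-1|\}\,d\pi_g\le\mathbb E\{\Lambda(g,g')+2\Lambda(g',g)\}=3\,\mathbb E\Lambda(g,g').$$

For the upper bounds we may assume $U\le0.01$. Let $A=\{\sigma\le1\}$, so that $\bar\pi(A^c)\le U$. Markov's inequality gives
$$\mathbb P\{\pi_g(A)\ge1/2\}\ge0.98,\qquad\mathbb P\{Z_A(g)\le10Z_A(\mu)\}\ge1-e^{1/2}/10\ge0.83.$$
For fixed $\theta\in A$, both events and $\{G(\theta)\ge0\}$ hold together with probability at least $0.3$. The density of $\pi_g$ with respect to $\nu_A$ at $\theta$ is then at least $1/20$. Hence $\bar\pi\ge c\nu_A$, and
$$\int\sigma\,d\nu_A\le CU.\tag{5}$$

For $\theta\in A$, the centred variable $G(\theta)-G_A$ has standard deviation at most $\sigma(\theta)+\int\sigma\,d\nu_A\le2$. By (1), Cauchy–Schwarz and (5),
$$\mathbb E\Lambda(g,g')\le\bar\pi(A^c)+\int\mathbb E\big[|G-G'|\,e^{G-G_A}\big]\,d\nu_A\le CU,$$
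$$\mathbb E\,\mathrm{TV}(\pi_g,\nu_A)\le\bar\pi(A^c)+\int\mathbb E(e^{G-G_A}-1)_+\,d\nu_A\le CU.$$

It remains to bound $\mathrm{TV}(\nu_A,\pi_\mu)=\pi_\mu(A^c)$ when $\lambda(A^c)>0$. With probability at least $0.3$, we have $G_{A^c}\ge0$ and $Z_A(g)\le10Z_A(\mu)$. Then (1) gives $\pi_g(A^c)\ge\pi_\mu(A^c)/10$. Thus $\pi_\mu(A^c)\le C\bar\pi(A^c)\le CU$. ∎

*Proof of Proposition 3.* Replacing $g$ by $g-g(\theta')$ changes none of $\pi_g$, $\pi_\mu$ and $\bar\pi$, and it replaces $\sigma$ by $d(\cdot,\theta')$. Apply Lemma 9 to this process and average over $\theta'\sim\bar\pi$. This proves the plug-in bound. The EP bound follows from
$$\mathbb E\,\mathrm{TV}(\bar\pi,\pi_g)\le\mathbb E\,\mathrm{TV}(\pi_{g'},\pi_g)\le2\,\mathbb E\,\mathrm{TV}(\pi_\mu,\pi_g).$$

For the lower bound, let $r=\mathbb E\,\mathrm{TV}(\hat\pi,\pi_g)$. Convexity gives $\mathrm{TV}(\hat\pi,\bar\pi)\le r$, so $\mathbb E\,\mathrm{TV}(\bar\pi,\pi_g)\le2r$. Put $X_\theta=\log(d\pi_g/d\bar\pi)(\theta)$. By (4),
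$$\mathbb E\int\min\{1,|X_\theta|\}\,\bar\pi(d\theta)\le8r.$$
The normalising constant cancels in $X_\theta-X_{\theta'}$, which is therefore Gaussian with standard deviation $d(\theta,\theta')$. The triangle inequality and (4) give $cU^\circ\le16r$. ∎

### A.3 Proof of Theorem 4

Let $A_j$ be the cells of Assumption 1 that have positive measure. For $\theta\in A_j$, Minkowski's inequality gives
$$\operatorname{Var}\{G(\theta)-G_{A_j}\}\le1.\tag{6}$$

#### A.3.1 Gaussian Variables at a Posterior Draw

**Lemma 10.** *Let $X$ be a jointly measurable centred Gaussian process, possibly dependent on $g$, with standard deviation $v(\theta)\le1$. Then*
$$\mathbb E\int|X|\,d\pi_g\le4\sqrt L\int v\,d\bar\pi+C\varepsilon e^{-L}.$$

*Proof.* The part where $|X|\le4\sqrt L\,v$ gives the first term. By Cauchy–Schwarz and the Gaussian tail bound,
$$\mathbb E\big[X(\theta)^2;\,|X(\theta)|>4\sqrt L\,v(\theta)\big]\le Ce^{-4L}.$$
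Apply (1) on each cell, followed by Cauchy–Schwarz and (6). The remaining part is at most $CNe^{-2L}\le C\varepsilon e^{-L}$. ∎

#### A.3.2 Anti-Concentration of the Normalising Constant

Set $\gamma=10^{-3}L^{-3/2}$ and $s_0=2L/\gamma=2000L^{5/2}$.

**Lemma 11.** *Let $\theta\mid g\sim\pi_g$. For every $a\in\mathbb R$,*
$$\mathbb P\{\sigma(\theta)\ge s_0,\ 0\le\log Z(g)-a\le\gamma\sigma(\theta)\}\le\tfrac14\mathbb P\{\log Z(g)\ge a+1\}+3\varepsilon.$$

*Proof.* Let $Y_j=\log Z_{A_j}(\mu)+G_{A_j}$, a Gaussian variable with standard deviation $\tau_j$, say. By (6), $|\tau_j-\sigma|\le1$ on $A_j$. By (1) and (6), $Z_{A_j}(g)=e^{Y_j}W_j$ with $W_j\ge1$ and $\mathbb EW_j\le2$. In particular, $Y_j\le\log Z(g)$. If $J$ is the index of the cell containing $\theta$, then
$$\mathbb P\{Y_J<\log Z(g)-L\}\le e^{-L}\sum_j\mathbb EW_j\le2\varepsilon.$$
With $z=\sqrt{2L}$, the event $\mathcal G=\{Y_j-\mathbb EY_j\le z\tau_j\text{ for all }j\}$ fails with probability at most $Ne^{-L}\le\varepsilon$.

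Cover the values $s_0\le\sigma\le B$ by at most $3L$ intervals $[s,2s)$ with $s\ge s_0$, and fix one of positive $\bar\pi$-mass. Over the indices with $\tau_j\ge s/2$, define
$$X_j=(Y_j-a)/\tau_j,\qquad F=\max_jX_j.$$
Suppose that the event in the lemma holds, that $\sigma(\theta)\in[s,2s)$, and that $Y_J\ge\log Z(g)-L$. Then $\tau_J\ge s-1\ge s/2$ and $X_J\ge-2L/s\ge-\gamma$. Moreover, every $X_j$ is at most $2\gamma s/(s/2)=4\gamma$. Hence $F\in I:=[-\gamma,4\gamma]$.

We claim that
$$\mathbb P(F\in I+y)\ge e^{-3/2}\,\mathbb P(F\in I,\mathcal G),\qquad0\le y\le1/z.\tag{7}$$
Let $E_j$ be the set of vectors $x$ whose least maximising index is $j$, with $x_j\in I$ and $x_j-\mathbb EX_j\le z$. Let $v=\operatorname{Cov}(X,X_j)$. All variances equal one, so $v_i\le v_j=1$. Every vector in $E_j+yv$ therefore still has least maximising index $j$, and its maximum lies in $I+y$. The Cameron–Martin formula gives
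$$\mathbb P(X\in E_j+yv)=\mathbb E\big[e^{-y(X_j-\mathbb EX_j)-y^2/2};\,X\in E_j\big]\ge e^{-3/2}\,\mathbb P(X\in E_j).$$
The shifted sets are disjoint for different $j$, so summing proves (7).

Take $y=6k\gamma$ for $1\le k\le\lfloor1/(6\gamma z)\rfloor$. This gives at least $100L$ disjoint intervals $I+y$, all contained in $[5\gamma,\infty)$. If $F\ge5\gamma$, then $\log Z(g)\ge a+5\gamma s/2\ge a+1$. Thus
$$\mathbb P(F\in I,\mathcal G)\le\frac{e^{3/2}}{100L}\,\mathbb P\{\log Z(g)\ge a+1\}.$$
Sum over the at most $3L$ values of $s$, and add the probabilities of the two exceptional events. ∎

#### A.3.3 The Exchange Argument

*Proof of Theorem 4.* Let $\xi,\xi'$ be independent isonormal processes generating $g,g'$. Run the adaptive procedure on $\xi'$, and let $\mathcal T$ be its transcript, including its randomness. By Gram–Schmidt, we may take its directions $v_1,\dots,v_T$ to be orthogonal, each of norm one or zero. Let $P$ project onto their span. Define
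$$D_1(\theta)=\xi(P\phi_\theta),\qquad D_2(\theta)=\sum_{i=1}^T\xi'(v_i)\langle v_i,\phi_\theta\rangle,\qquad D=D_1-D_2,\qquad h=g-D.$$
Thus $h$ is $g$ with its measured coordinates replaced by those of $g'$.

The path $g$ is independent of $(g',\mathcal T)$. Given $\mathcal T$, the paths $h$ and $g'$ are independent draws from the updated GP. Lemma 9, applied conditionally, gives
$$\mathbb E\Lambda(h,g')\le C\,\mathbb EU'.\tag{8}$$
Set $S=\log Z(g)-\log Z(g')$ and $Q=\mathbb E[\Lambda(g,g');\,S\ge0]$. By Lemma 9, (2) and symmetry,
$$cU\le\mathbb E\Lambda(g,g')\le2Q,\qquad\mathbb P(S\ge1)\le2Q.\tag{9}$$

*Step 1: splitting the discrepancy.* On $\{S\ge0\}$, split the integral $\Lambda(g,g')=\int(1-e^{g'-g})_+\,d\pi_g$ over four sets.

On $\Omega_0=\{\sigma<s_0\}$, use $(e^g-e^{g'})_+\le e^g|D|+(e^h-e^{g'})_+$. The contribution of $\Omega_0$ is at most one, and $Z(g)\ge Z(g')$. By (3), it is therefore at most
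$$\int_{\Omega_0}|D|\,d\pi_g+2\Lambda(h,g').$$

For $\Omega_1=\{\sigma\ge s_0,\ S\le\gamma\sigma\}$, condition on $g'$ and apply Lemma 11 with $a=\log Z(g')$. With (9), this gives
$$\mathbb E[\pi_g(\Omega_1);\,S\ge0]\le Q/2+3\varepsilon.$$

For $\Omega_2=\{\sigma\ge s_0,\ S>\gamma\sigma,\ D>\gamma\sigma/2\}$, the inequality $2/\gamma\le s_0$ gives
$$\pi_g(\Omega_2)\le s_0\int_{\sigma\ge s_0}\frac{|D|}{\sigma}\,d\pi_g.$$

On the remaining set $\Omega_3$, we have $S-D>\gamma\sigma/2\ge L$. Hence
$$Z(h)\ge Z(g')\int_{\Omega_3}e^{S-D}\,d\pi_g\ge Z(g')\,e^L\,\pi_g(\Omega_3).$$
Either $\pi_g(\Omega_3)\le2e^{-L}$ or $Z(h)\ge2Z(g')$. In the latter case, (2) gives $\Lambda(h,g')\ge1/2$. In both cases,
$$\pi_g(\Omega_3)\le2\varepsilon+2\Lambda(h,g').$$

Add the four bounds, absorb $Q/2$, and use (8) and (9):
$$U\le C\Big\{\mathbb EU'+\varepsilon+\mathbb E\int_{\sigma\le\varepsilon}|D|\,d\pi_g+s_0\,\mathbb E\int_{\sigma>\varepsilon}\frac{|D|}{\max(1,\sigma)}\,d\pi_g\Big\}.\tag{10}$$

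*Step 2: bounding the exchange term.* Let $\rho(\theta)^2=\mathbb E\|P\phi_\theta\|^2\le\sigma(\theta)^2$. Then $\mathbb ED_1^2=\rho^2$. Also $\mathbb ED_2^2=\rho^2$, because the terms of $D_2(\theta)$ are martingale differences. By (1) with $A=\{\sigma\le\varepsilon\}$ and Cauchy–Schwarz, the first integral in (10) has expectation at most $C\varepsilon$.

For the second integral, $D_2$ is independent of $g$, and Lemma 10 applies to $\mathbf 1\{\sigma>\varepsilon\}D_1/\max(1,\sigma)$ conditionally on $\mathcal T$. Since $1/\max(1,\sigma)=w/\sigma$,
$$\mathbb E\int_{\sigma>\varepsilon}\frac{|D|}{\max(1,\sigma)}\,d\pi_g\le5\sqrt L\int_{\sigma>\varepsilon}\frac{w\rho}{\sigma}\,d\bar\pi+C\varepsilon e^{-L}.$$
Put $\psi_\theta=\phi_\theta/\sigma(\theta)$ and
$$K=\int_{\sigma>\varepsilon}w(\theta)\,\psi_\theta\otimes\psi_\theta\,\bar\pi(d\theta).\tag{11}$$
The nonzero eigenvalues of $K$ are those of the operator in Section 4.2. As $P$ has rank at most $T$, we have $\operatorname{tr}(PK)\le\Gamma(T)$. By Cauchy–Schwarz,
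$$\int_{\sigma>\varepsilon}\frac{w\rho}{\sigma}\,d\bar\pi\le\{U\,\mathbb E\operatorname{tr}(PK)\}^{1/2}\le\{U\,\Gamma(T)\}^{1/2}.$$
Since $s_0\sqrt L=2000L^3$ and $s_0e^{-L}\le C$, inequality (10) becomes
$$U\le C\big[\mathbb EU'+\varepsilon+L^3\{U\,\Gamma(T)\}^{1/2}\big].$$
The arithmetic–geometric mean inequality completes the proof. ∎

### A.4 Proof of Theorem 5

**Lemma 12.** *Let $\sigma_+$ be the standard deviation after one round of Algorithm 1. Set $\Theta=U(1+\varsigma^2/\varepsilon^2)$ for the thinned rule and $\Theta=1+\varsigma^2/\varepsilon$ for the plain rule. For every $k\ge1$, with $0/0=0$,*
$$\mathbb E\int\log\frac{1+\sigma}{1+\sigma_+}\,d\bar\pi\ge\frac14\,\frac{\Gamma(k)^2}{\Gamma(k)+k\Theta/b}.$$

*Proof.* We may assume $U>0$. Let $\omega=dq/d\bar\pi$. For both rules,
$$\frac w\omega\Big(1+\frac{\varsigma^2}{\sigma^2}\Big)\le\Theta\quad\text{on }\{\sigma>\varepsilon\}.\tag{12}$$
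Let $M\succeq0$ be the operator defined by $\operatorname{Var}\{\xi(v)\mid\text{batch}\}=\|v\|^2-\langle v,Mv\rangle$. Where $\sigma>0$,
$$\log\frac{1+\sigma}{1+\sigma_+}\ge\frac{\sigma-\sigma_+}{1+\sigma}\ge\frac w4\,\frac{\sigma^2-\sigma_+^2}{\sigma^2}=\frac w4\langle\psi,M\psi\rangle.$$
The left side of the lemma is therefore at least $\mathbb E\operatorname{tr}(MK)/4$, with $K$ as in (11).

Let $v$ be a unit eigenvector of $K$ with eigenvalue $\ell>0$. For the batch $(\theta_i,y_i)_{i\le b}$, define
$$a(\theta)=\mathbf 1\{\sigma(\theta)>\varepsilon\}\frac{w(\theta)\langle v,\psi_\theta\rangle}{\ell\,\omega(\theta)\sigma(\theta)},\qquad Y=\frac1b\sum_{i=1}^ba(\theta_i)\{y_i-\mu(\theta_i)\}.$$
Then $\int a(\theta)\phi_\theta\,q(d\theta)=Kv/\ell=v$, and (12) gives $\int a^2(\sigma^2+\varsigma^2)\,dq\le\Theta/\ell$. It follows that $\mathbb E[\xi(v)Y]=1$ and $\mathbb EY^2\le1+\Theta/(b\ell)$.

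The conditional mean predicts $\xi(v)$ at least as well as $Y/\mathbb EY^2$ does. Hence
$$\mathbb E\langle v,Mv\rangle\ge\frac1{\mathbb EY^2}\ge\frac{\ell}{\ell+\Theta/b}.$$
Multiply by $\ell$, sum over the $k$ largest eigenvalues, and apply Cauchy–Schwarz. ∎

*Proof of Theorem 5.* Take a $T$-step procedure with risk at most $\mathcal R(T)+\varepsilon$. Append an exact measurement of $f(\theta')$, where $\theta'$ is drawn from that procedure's final EP, and put $k=T+1$. The resulting standard deviation $\sigma^*(\theta)$ is at most the standard deviation of $f(\theta)-f(\theta')$ before the extra measurement. The lower bound in Proposition 3 therefore gives
$$\mathbb E\int\min\{1,\sigma^*\}\,d\pi_f\le C\{\mathcal R(T)+\varepsilon\}.\tag{13}$$

For Algorithm 1, define the nonincreasing sequences
$$u_t=\mathbb EU_t=\mathbb E\int w_t\,d\pi_f,\qquad\Phi_t=\mathbb E\int\log(1+\sigma_t)\,d\pi_f.$$
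They satisfy $u_t/2\le\Phi_t\le Lu_t$.

At time $t$, run the $k$-step procedure on the same $f$ with fresh randomness, ignoring $\mathcal H_t$. This is an admissible continuation in Theorem 4. The standard deviation given both sets of observations is at most $\sigma^*$. By Theorem 4 and (13), there is a universal $C_1\ge1$ such that, for every $t$,
$$u_t\le C_1\{\mathcal R(T)+\varepsilon+L^6\,\mathbb E\Gamma_t(k)\}.$$

Suppose that $u_R>2C_1\{\mathcal R(T)+\varepsilon\}$, and set $\alpha=1/(2C_1L^6)$. For all $t\le R$ we then have
$$u_t>2\varepsilon,\qquad\mathbb E\Gamma_t(k)\ge\alpha u_t,\qquad\mathbb E\Theta_t\le\chi u_t.$$
The standard deviation after a batch depends only on $\mathcal H_t$ and the batch locations, which are conditionally independent of $f$. We may therefore integrate it against $\bar\pi_t$ in place of $\pi_f$. Any further evaluations only decrease $\Phi_{t+1}$. Lemma 12 and Cauchy–Schwarz give
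$$\Phi_t-\Phi_{t+1}\ge\frac14\,\frac{\{\mathbb E\Gamma_t(k)\}^2}{\mathbb E\Gamma_t(k)+k\,\mathbb E\Theta_t/b}\ge\frac{\alpha^2u_t}{4(\alpha+k\chi/b)}\ge\delta\,\Phi_t,$$
where $1/\delta=4L(\alpha^{-1}+\alpha^{-2}k\chi/b)$.

The assumed bound on $R$ ensures $\delta R\ge2L$. Thus $u_R\le2\Phi_R\le2Le^{-2L}\le2\varepsilon$, a contradiction. Hence $u_R\le2C_1\{\mathcal R(T)+\varepsilon\}$, and the upper bounds in Proposition 3 finish the proof. ∎

### A.5 Proof of Corollary 7

Constants in this section may depend on $d$ and the kernel of $\zeta$. The canonical metric of $\zeta$ is at most $C\|\theta-\theta'\|^{\min(\nu,1/2)}$, so we may take $L\asymp\log(2\beta/\varepsilon)$. By Theorem 5 and a rescaling of $\varepsilon$, it suffices to construct a procedure with risk $C\varepsilon$ that uses
$$T\le CL^{2+2d/\nu}\varepsilon^{-d/\nu}\tag{14}$$
exact evaluations. We use a dyadic search, in the spirit of the Brownian optimisation method of Grill et al. (2018). A level-$k$ cube is a dyadic cube of side $2^{-k}$.

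*Step 1: interpolation.* The reproducing kernel Hilbert space of $\zeta$ on $\mathbb R^d$ is $H^{\nu+d/2}(\mathbb R^d)$, with equivalent norm (Wendland, 2004, Chapter 10). Let $\Pi_Q$ be tensor-product polynomial interpolation on an equispaced grid in a level-$k$ cube $Q$, of fixed degree at least $\nu+d/2$. Sobolev embedding and the Bramble–Hilbert lemma (Dupont and Scott, 1980) give
$$\sup_Q|v-\Pi_Qv|\le C2^{-k\nu}\|v\|_{H^{\nu+d/2}}.$$
Thus $\zeta-\Pi_Q\zeta$ has standard deviation at most $C2^{-k\nu}$ on $Q$. Its canonical metric there is at most $C(2^k\|\theta-\theta'\|)^{\min(\nu,1/2)}$. Apply Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007), and take a union bound. With probability at least $1-\varepsilon$,
$$\sup_Q|\zeta-\Pi_Q\zeta|\le C2^{-k\nu}\sqrt{L+k}\quad\text{for all }k\text{ and all level-}k\text{ cubes }Q.\tag{15}$$

*Step 2: few cubes are heavy.* Fix a level $k$ with $2^{k\nu}\le\beta$, and divide its cubes into $2^d$ classes by the parities of their indices. Within one class, take rescaled copies $h_Q$ of a fixed smooth bump, equal to one on $Q$ and with disjoint supports. For integers $p\ge0$,
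$$\Big\|\sum a_Qh_Q\Big\|_{H^p}^2\le C2^{k(2p-d)}\sum a_Q^2,$$
and Sobolev interpolation extends this to $p=\nu+d/2$. Hence, for a constant $c_1\in(0,1]$, subtracting $c_1^2\,2^{-2k\nu}\sum h_Q\otimes h_Q$ from the kernel of $\zeta$ leaves a positive semidefinite kernel. In law, therefore,
$$\zeta=\zeta'+c_12^{-k\nu}\sum_Q\xi_Qh_Q,$$
with standard normal variables $\xi_Q$ independent of each other and of $\zeta'$. Given $\zeta'$, the variables
$$X_Q=\frac{\log Z_Q(f)}{c_1\beta2^{-k\nu}}$$
in this class are independent Gaussians of variance one.

There are at most $\beta^{d/\nu}$ such variables. Write $\bar\Phi$ for the standard normal tail, and choose $z=C\sqrt L\ge1$ with $\beta^{d/\nu}\bar\Phi(z-1)\le1$. If the class has more than $2L$ cubes, choose $x$, given $\zeta'$, so that $\sum_Q\mathbb P(X_Q>x)=2L$. Then $\max_QX_Q>x$ except with probability $e^{-2L}$.

The Gaussian hazard rate at $y$ is at most $1+y_+$, so $\bar\Phi(y-1/z)\le e^2\bar\Phi(y)$ for $y\le z$. It follows that
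$$\sum_Q\mathbb P(X_Q>x-1/z)\le2e^2L+1.$$
By Chernoff's bound, at most $CL$ of the $X_Q$ lie within $1/z$ of their maximum, except with probability $2e^{-2L}$. For smaller classes this is trivial.

Set $m_k=c_1\beta2^{-k\nu}/z$, and call a level-$k$ cube *heavy* if $\pi_f(Q)\ge e^{-m_k}$. A heavy cube has $X_Q$ within $1/z$ of the maximum in its class. There are $O(L)$ levels under consideration. With probability at least $1-C\varepsilon$, each therefore has at most $CL$ heavy cubes.

*Step 3: the search.* Work on the events of Steps 1 and 2. Let $k_*$ be the last level with $m_k\ge C_2L$, where $C_2$ is a large constant, and put $k_*=0$ if there is none. Start with $A_0=\Omega$. For $k=1,\dots,k_*$, do the following.

- Approximate $f$ on $A_{k-1}$ to uniform error $m_k/8$, using the known $\mu_0$ and (15). This takes $CL^{d/\nu}$ evaluations per cube.
- Normalise the exponential of the approximation on $A_{k-1}$.
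- Let $A_k$ be the union of the level-$k$ cubes that receive mass at least $e^{-m_k/2}$.

The computed masses are within a factor $e^{m_k/4}$ of $\pi_f(Q\mid A_{k-1})$. Each discarded cube thus has $\pi_f(Q)\le e^{-m_k/4}$. As long as $\pi_f(A_{k-1})\ge1/2$, each retained cube is heavy. By induction, $A_k$ consists of at most $CL$ cubes, and the total discarded mass is at most $CL^2e^{-C_2L/4}\le\varepsilon/2$. These stages use at most $CL^{2+d/\nu}$ evaluations.

Finally, $\beta2^{-k_*\nu}\le CL^{3/2}$. By (15), uniform error $\varepsilon$ on $A_{k_*}$ requires at most $CL(L^2/\varepsilon)^{d/\nu}$ further evaluations. The normalised approximation then has TV error at most $C\varepsilon$. Off the good events, stop when the budget (14) is reached and return any law. The risk is at most $C\varepsilon$. ∎

### A.6 Proof of Proposition 8

Set $\beta=n^2$, $x=1+2\sqrt{\log n}$ and $\ell=e^{-\beta x}$. Fix a nonzero smooth $h_0:[0,1]\to[0,1]$ supported in $[0,1/2]$. Let $h_1,\dots,h_n$ be smooth $[0,1]$-valued spikes supported in disjoint intervals of length $2\ell$ in $(1/2,1]$, each equal to one on an interval of length $\ell$. With independent standard normal $\xi_j$, define
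$$f=\xi_0h_0+\beta\sum_{j=1}^n\xi_jh_j.$$
The sets $\{i-1<\beta h_j\le i\}$, for $1\le i\le\beta$ and $1\le j\le n$, together with the complement of their union, show that $N\le n^3+1$.

The event $E=\{\max_{j\ge1}\xi_j\le x-1\}$ has probability at least $1-1/n$. On $E$, we have $\int|e^f-e^{\xi_0h_0}|\,d\lambda\le4ne^{-\beta}$, while $Z(\xi_0h_0)\ge1/2$. Hence, for large $n$,
$$\mathrm{TV}(\pi_f,\pi_{\xi_0h_0})\le8ne^{-\beta}\le1/n\quad\text{on }E.\tag{16}$$
One evaluation reveals $\xi_0$, which proves the first claim.

Suppose now that $\xi_0$ is unrevealed and that every revealed coefficient is at most $x-1$. Let $\xi_j$, $j\ge1$, be unrevealed. Consider the event that $\xi_j\ge x+1$, $\xi_0\le0$, and all other coefficients are at most $x-1$. For large $n$, its conditional probability is at least $n^{-3}$.

On this event, the plateau of $h_j$ has unnormalised mass $\ell e^{\beta\xi_j}\ge e^\beta$. This is at least the mass of the rest of that spike, and at least the mass outside the spike. The plateau thus has posterior probability at least $1/3$. Wherever $h_j(\theta)>0$,
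$$\Delta_t(\theta)=\beta^2\int h_j^2\,d\bar\pi_t\ge n/3>1.$$
Outside the unrevealed spikes, $\Delta_t\le1$.

On $E$, the first $n$ UR evaluations therefore reveal $\xi_1,\dots,\xi_n$ and never involve $\xi_0$. Conditional on $E$, any resulting estimator is independent of $\xi_0$. By (16), its risk is at least
$$(1-1/n)\big\{\tfrac12\mathbb E\,\mathrm{TV}(\pi_{\xi_0h_0},\pi_{\xi_0'h_0})-1/n\big\},$$
where $\xi_0'$ is an independent copy of $\xi_0$. The expectation is positive and does not depend on $n$. ∎
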